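# Landing Probabilities Can Mislead at Every Walk Length: Worst-Case Limits of Nonnegative Adaptive Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive diffusions classify nodes by learning, for each class, nonnegative weights on the landing probabilities of random walks. We determine how much such learning can achieve in the worst case. Consider connected unweighted graphs with two balanced classes, at most $\Phi\ge3$ edges between the classes, and degrees at most $\Delta$. Each label is revealed independently with a small probability $\varepsilon$, and $3\le\Delta\le1/\varepsilon$. For every $\eta>0$ we construct such a graph on which, with high probability, $\Phi\Delta\varepsilon^{-2+\eta}$ disjoint pairs of nodes are ordered wrongly by both classes *at every walk length*. Each pair forces a mistake on every nonnegative diffusion, and on every monotone nonlinear function of the landing probabilities, even one tuned with knowledge of all labels. A fixed PageRank makes $O(\Phi\Delta\varepsilon^{-2}\log\Delta)$ expected mistakes, so the exponents are exact. By comparison, a known path-based rule makes $O(\Phi/\varepsilon)$. Monotone rules also need walks of length nearly $\Delta\varepsilon^{-2}$ to match the PageRank guarantee, while signed coefficients need about the square root of that. The lower bounds do not cover signed coefficients.

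## I. Introduction

Semi-supervised learning over graphs assumes that few edges join nodes of different classes. Minimum cuts [2], harmonic label propagation [3] and random-walk diffusions all use this assumption to extend a few observed labels to the whole graph. Diffusions are attractive because they need only sparse matrix-vector products.

Berberidis, Nikolakopoulos and Giannakis [1] proposed to learn the diffusion. Their method, AdaDIF, fits for each class a probability vector of weights on the first $K$ landing probabilities. It improves on Personalized PageRank (PPR) and the heat kernel on several benchmarks. Among the directions they leave open are other training costs, and nonlinear functions of the landing probabilities.

This paper bounds the worst-case gain from every training cost and every monotone nonlinearity. A bad example for one diffusion does not suffice for this purpose, because an adaptive method can move its weight to another walk length. We therefore construct graphs on which all walk lengths mislead at once, at the same nodes, although the labeled nodes are random and the classes are separated by very few edges. We then show that a fixed PPR nearly matches the resulting bound. With label rate $\varepsilon$, the optimal worst-case number of mistakes per cut edge is $\varepsilon^{-2+o(1)}$ at bounded degree, and $\varepsilon^{-3+o(1)}$ at degree $1/\varepsilon$.

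Section II sets up the problem, and Section III states the results. Section IV gives the construction, Section V discusses earlier work, and Section VI concludes. The main proofs are in the Appendix.

**Notation.** Bold letters denote vectors and matrices. The adjacency, degree and Laplacian matrices are $\mathbf W$, $\mathbf D$ and $\mathbf L=\mathbf D-\mathbf W$, and $d_u$ is the degree of $u$. The law of the simple random walk $(X_k)$ started at $u$ is $\Pr_u$. The letters $c,C$ denote positive constants whose values may change.

## II. Problem Statement and Modeling

An *instance* is a connected simple graph on $N$ nodes with classes $y_u\in\{+,-\}$, each class containing at least $N/3$ nodes. Its *cut* is the number of edges joining different classes. Every node is labeled independently with probability $\varepsilon$, and $\mathcal L_\pm$ are the labeled nodes of the two classes. A *mistake* is an unlabeled node that receives the wrong class.

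As in [1], the landing probabilities are
$$p_\pm^{(k)}(u)=\frac1{|\mathcal L_\pm|}\sum_{w\in\mathcal L_\pm}\Pr\nolimits_w\{X_k=u\}=\frac{d_u}{|\mathcal L_\pm|}\sum_{w\in\mathcal L_\pm}\frac{\Pr_u\{X_k=w\}}{d_w}.\tag{1}$$
The second form follows from reversibility, and an empty seed set gives zero. A diffusion of length $K$ assigns $u$ to the class with the larger score
$$f_\pm(u)=\sum_{k=1}^K\theta_{\pm,k}\,p_\pm^{(k)}(u),\tag{2}$$
with ties going to a fixed class. AdaDIF takes $\boldsymbol\theta_+$ and $\boldsymbol\theta_-$ in the probability simplex.

### A. Monotone classifiers

For $K\le\infty$, write $u\preceq_K v$ if $d_u=d_v$ and
$$p_+^{(k)}(u)\le p_+^{(k)}(v),\qquad p_-^{(k)}(u)\ge p_-^{(k)}(v)\qquad\text{for all }k\le K.$$

**Definition 1.** A classifier is *monotone of length $K$* if, for unlabeled nodes $u\preceq_Kv$, it never assigns $+$ to $u$ and $-$ to $v$. It may otherwise depend arbitrarily on the graph, the sample and all the true labels.

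This includes (2) with any nonnegative coefficients, and hence simplex-constrained AdaDIF with any loss, regularizer or nonnegative dictionary. It includes class-specific scores that are arbitrary nondecreasing functions of that class's landing probabilities. It also includes the rank-based rounding of [4], when equal scores receive equal ranks.

**Definition 2.** A pair $(u,v)$ of unlabeled nodes is *inverted up to length $K$* if $y_u=+$, $y_v=-$ and $u\preceq_Kv$. For $K=\infty$ it is *inverted at all lengths*.

A monotone classifier of length $K$ errs on at least one node of every such pair.

### B. A path-based benchmark

Following [5], list the nodes in depth-first order of a spanning tree, and give each node the label of the nearest labeled node in the list. If the cut is at most $\Phi$, the class changes at most $2\Phi$ times along the list. A node at list distance $j$ from the other class is a mistake with probability at most $(1-\varepsilon)^j$. This rule therefore makes at most $4\Phi/\varepsilon$ expected mistakes on every instance.

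## III. Limits of Adaptive Diffusions

The main result shows that no monotone classifier approaches this benchmark.

**Theorem 1.** *Fix $\eta\in(0,1)$, and let $\varepsilon$ be sufficiently small. For all integers $3\le\Delta\le1/\varepsilon$ and $\Phi\ge3$, there is an instance with degrees at most $\Delta$ and cut at most $\Phi$ that has, with probability at least $1-C_\eta/\log(1/\varepsilon)$, at least*
$$\max\Big\{\Phi\Delta\,\varepsilon^{-2+\eta},\ \frac{N}{520\Delta}\Big\}$$
*disjoint pairs inverted at all lengths. On that event, every monotone classifier of every length makes at least this many mistakes. For $\Delta=3$ the graph is a tree.*

### A. A fixed diffusion nearly attains the bound

Put $\ell=\lceil32/\varepsilon\rceil$, $T=\Delta\ell^2$ and $\alpha=T/(1+T)$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\Delta\ge3$. On every instance with degrees at most $\Delta$ and cut at most $\Phi$, the simplex diffusion with $\theta_{\pm,k}\propto\alpha^k$ and $K=\lceil10(T+1)\ln N\rceil$ makes at most*
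$$C\,\Phi\Delta\,\varepsilon^{-2}\log\Delta$$
*mistakes in expectation, where $C$ is absolute. The same bound holds for a signed diffusion of length $O(\sqrt\Delta\,\varepsilon^{-1}\log N)$ whose coefficients depend only on $\varepsilon,\Delta,N$.*

Hence, in the range of Theorem 1, adaptation and monotone nonlinearity together improve the worst case of PPR by at most a factor $\varepsilon^{-o(1)}$. At bounded degree this gives a threshold for the number of labels.

**Corollary 1.** *Let $\varepsilon=N^{-\beta}$, and consider instances with degrees and cut at most $3$. If $0<\beta<1/2$, the PPR of Theorem 2 makes $o(N)$ expected mistakes. If $1/2<\beta<1$, there are arbitrarily large trees on which, with probability $1-o(1)$, every monotone classifier makes $\Omega(N)$ mistakes.*

Monotone classifiers thus need about $\sqrt N$ labels for vanishing error. The benchmark needs only a number of labels that tends to infinity.

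### B. On the walk length

The long walks in Theorem 2 cannot be avoided.

**Theorem 3.** *Fix $\eta\in(0,1)$ and $M\ge1$, and let $\varepsilon$ be sufficiently small. For every integer $3\le\Delta\le1/\varepsilon$, there is an instance with degrees at most $\Delta$, cut $3$ and $N\le\varepsilon^{-M-3}$ that has, with probability at least $1-C_{\eta,M}/\log(1/\varepsilon)$, at least $\varepsilon^{-M}$ disjoint pairs inverted up to length $\Delta\varepsilon^{-2+\eta}$.*

On these graphs $\log N=O(\log(1/\varepsilon))$. Taking $M=4$ shows that the guarantee of Theorem 2 requires length $\Delta\varepsilon^{-2+o(1)}$ under the simplex constraint. Without the constraint, length $\sqrt\Delta\,\varepsilon^{-1-o(1)}$ suffices on graphs of this size.

**Remark 1.** Theorem 1 of [1] uses the spectral gap to bound when an extra step stops changing the scores appreciably. It does not bound mistakes, and our results do not contradict it.

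**Remark 2.** Our lower bounds do not cover the unconstrained mode of [1], or its outlier-removal step, which changes the seeds. They do cover simplex coefficients trained with its leave-one-out loss. For growing $\Delta$, the error *fraction* guaranteed by Theorem 1 is only of order $1/\Delta$.

## IV. Graphs with Inverted Landing Probabilities

Write $R=1/\varepsilon$ and $\lambda=\log_2R$. Here and in Appendices B and C, constants may depend on $\eta,M,\beta$, and $R$ is sufficiently large.

### A. The construction

Given $\nu,\chi\ge1$, $a>0$, $b\in[0,\frac12]$ and a depth $J$, set
$$n_i=\lceil\nu2^{ai}\rceil,\quad h_i=\lceil\chi2^{bi}\rceil,\quad r_i=n_ih_i,\quad t_i=h_ir_i^2\qquad(0\le i\le J).$$

A *cable of level $i$* is a path with $r_i$ edges, whose nodes at positions $h_i,2h_i,\dots,r_i$ are called *anchors*. Each anchor forms a clique with $h_i-1$ new nodes. The last anchor is a *junction of level $i$*. The node at position $0$ is not counted as a node of the cable.

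The graph $\Gamma$ has a root $o$ with three branches.

- **The fan.** One cable of level $0$ starts at $o$. Two cables of level $i+1$ start at each junction of level $i<J$. The fan has $N_F$ nodes and $E_F$ edges, with $2^Jr_J\le N_F\le E_F\le h_JN_F$.
- **The reservoir.** This is a complete binary tree whose top is adjacent to $o$. Its leaf set $\mathcal S$ has size $S$, the power of two in $[32E_F,64E_F)$.
- **The link.** This is a path of $E_F$ edges from $o$ to a node called the *hinge*, which is not counted in $\Gamma$.

A *gadget* consists of $\Gamma$, a mirror copy $\Gamma'$, and their common hinge. Write $u'$ for the mirror image of $u$. In $\Gamma$ the fan has class $+$ and all other nodes have class $-$. In $\Gamma'$ the classes are reversed.

To form an instance, take one or more gadgets and join each hinge to its own node of a new path. The hinges and that path have class $+$. The classes are balanced, and degrees are at most $h_J+2$. Each gadget contributes three cut edges and at most $260E_F$ nodes.

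Informally, the reservoir sends a steady stream of wrong-class walkers into the fan. A typical fan node has no labels close to its route to the root. Walkers of its own class must therefore cross deeper cables, which are much slower than that route. By the time they arrive, the resistance and volume of those cables have diluted them.

For a fixed $\delta\in(0,1/8]$, call the parameters *admissible* if
$$a\ge c,\qquad c\lambda\le J\le C\lambda,\qquad r_J\le CR^{1-\delta},\qquad E_F\ge R^{1+c}.\tag{3}$$

**Proposition 1.** *For admissible parameters and any fan node $u$ of $\Gamma$, the pair $(u,u')$ is inverted up to length $t_0$ with probability at least $1-C/\lambda$. If moreover*
$$\nu=\chi=1,\qquad a+2b=1+\delta,\tag{4}$$
*then it is inverted at all lengths with probability at least $1-C/\lambda$.*

By Markov's inequality, at least half of all these pairs in the instance are inverted with probability at least $1-C/\lambda$. There are then at least $N/(520h_J)$ inverted pairs.

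### B. Choice of parameters

*Proof of Theorem 1.* Let $\delta=\eta/8$, and impose (4). Choose the largest $b\in[0,\frac12]$ with $R^{b(1-\delta)/(a+b)}\le\Delta-2$, and let $J=\lfloor(1-\delta)\lambda/(a+b)\rfloor\le2\lambda$. Then $h_J\le\Delta-2$, and $r_J$ is within a factor $4$ of $R^{1-\delta}$.

The exponent $b(1-\delta)/(a+b)$ is continuous in $b$, and is at least $1-3\delta$ at $b=\frac12$. Since $\Delta\le R$, this gives $h_J\ge c\Delta R^{-3\delta}$. By (4), $2^J\ge h_Jr_J2^{-\delta J}/8$. Therefore
$$N_F\ge2^Jr_J\ge c\Delta R^{2-7\delta},$$
and (3) holds. Apply Proposition 1 to $\lfloor\Phi/3\rfloor$ gadgets. If $\Delta=3$, all $h_i$ equal $1$ and the graph is a tree. ∎

*Proof of Corollary 1.* The first claim follows from Theorem 2. For the second, choose $\delta$ with $(1+\delta)/(2+\delta)\le\beta(1-\delta)$. Take one gadget satisfying (4) with $b=0$, and let $J\to\infty$. Then $N\asymp E_F\asymp2^{(2+\delta)J}$ and $r_J\asymp2^{(1+\delta)J}$, so (3) holds with $R=N^\beta$. ∎

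*Proof of Theorem 3.* Take one gadget with $\delta=\eta/8$ and
$$b=0,\quad\chi=\min\{\Delta-2,\lfloor R^{1-2\delta}\rfloor\},\quad\nu=R^{1-2\delta}/\chi,\quad a=\delta/M,\quad J=\lfloor M\lambda\rfloor.$$
Then $r_J\le2R^{1-\delta}$, $N_F\ge R^{M+1-2\delta}/2$ and $N\le CR^{M+2}$, so (3) holds. Also $t_0\ge\Delta R^{2-6\delta}/3\ge\Delta R^{2-\eta}$. Apply the first part of Proposition 1. ∎

## V. The Results in Context of Prior Works

The closest lower bound known to us is due to Herbster, Lever and Pontil [5]. They showed that Laplacian-based online prediction can make order $\sqrt N$ mistakes on simple labelings of large-diameter graphs. They also introduced the path embedding of Section II-B, later extended in [6]. The use of many long arms to defeat a linear method comes from that work. Their bound concerns particular algorithms and an adversarial order of nodes. Theorem 1 uses random labels and holds simultaneously for all monotone classifiers. Cut-based upper bounds for Laplacian regularization appear in [7], and its degeneracy at low label rates on geometric graphs in [8].

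The weighting of landing probabilities has mainly been analyzed on block models [9]–[11]. Bentdal, Blaser and Tai [12] give a two-community example in which PageRank propagation of prescribed predictions fails at every depth $K\ge3$. That example fixes both the initial predictions and the form of the coefficients. We know of no earlier tight exponent, in terms of cut, degree and label rate, for optimally tuned diffusions.

Several tools are borrowed. Lemma 2 rests on the maximal inequality of Norris, Peres and Zhai [13]. Slowing a walk with paths and cliques is classical; see [14]. The sorted-vector argument in Appendix A follows the Lovász–Simonovits method, as applied to PageRank in [15]. The logarithmic supersolution used there is a standard device of potential theory. The reduction in length by signed coefficients is Carne's Chebyshev expansion [16].

## VI. Conclusions

For two balanced classes and $3\le\Delta\le1/\varepsilon$, the best monotone use of landing probabilities makes $\Phi\Delta\varepsilon^{-2+o(1)}$ mistakes in the worst case, and a fixed PPR already achieves this. The empirical gains of simplex-constrained adaptation therefore cannot be turned into a polynomially better guarantee in these parameters. It remains open to remove the factor $\varepsilon^{o(1)}$, to treat degrees above $1/\varepsilon$, and to decide whether signed coefficients can reduce the mistakes as well as the walk length.

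## Appendix

### A. Proof of Theorem 2

Assume $N\ge2\ell$, since the bound is otherwise trivial. Let $\mathbf G=(\mathbf D+T\mathbf L)^{-1}$. This matrix is symmetric, with positive entries
$$G_{vw}=(1-\alpha)\sum_{k\ge0}\alpha^k\Pr\nolimits_v\{X_k=w\}/d_w.$$
Thus $\boldsymbol\psi=\mathbf G\mathbf 1$ has entries in $[1/\Delta,1]$. For a node $v$, let $F$ be the sum of $G_{vw}$ over labeled nodes $w$. Let $F'$ be the part of this sum with $y_w\ne y_v$.

*Step 1: $F$ is rarely small.* Sort row $v$ of $\mathbf G$ as $\varphi_1\ge\dots\ge\varphi_N$, and put $s_i=\sum_{j\ge i}\varphi_j$, so that $s_1=\psi_v$. The row solves $(\mathbf D+T\mathbf L)\boldsymbol\varphi=\mathbf e_v$, so its maximum is attained only at $v$.

Sum this equation over the nodes of rank greater than $i$. At least one edge leaves that set, so $T(\varphi_i-\varphi_{i+1})\le\Delta s_{i+1}$. For $i\le N-\ell+1$, each of $\varphi_i,\dots,\varphi_{i+\ell-1}$ is therefore at least $\varphi_i-s_i/\ell$. Adding them gives $\varphi_i\le2s_i/\ell$, that is, $s_{i+1}\ge(1-2/\ell)s_i$. Hence
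$$s_{j\ell+1}\ge16^{-j}\psi_v\qquad\text{for }1\le j\le j_*:=\min\{\lfloor N/\ell\rfloor-1,\lceil\ln N\rceil\}.$$

Let $z=16^{-j}\psi_v/(j\ell)$. Then $\sum_i\min\{1,\varphi_i/z\}\ge j\ell$. Indeed, the first $j\ell$ terms suffice if $\varphi_{j\ell}\ge z$, and the remaining terms suffice otherwise. The Chernoff bound gives
$$\Pr\{F\le x_j\}\le e^{-\varepsilon j\ell/8}\le e^{-4j},\qquad x_j:=\varepsilon16^{-j}\psi_v/2.$$

*Step 2: $F'$ is rarely significant.* Call $v$ *bad* if $F\le x_{j_*}$ or $F'\ge F/5$. Put $\omega_v=\psi_v^{-1}\sum_{w:y_w\ne y_v}G_{vw}$, so that $\mathbb EF'=\varepsilon\psi_v\omega_v$. Both $F$ and $F'$ increase with the labeled set. With $x_0=\infty$, the Harris and Markov inequalities give
$$\Pr\{v\text{ bad}\}\le e^{-4j_*}+\sum_{j=1}^{j_*}\Pr\{F\le x_{j-1}\}\Pr\{F'\ge x_j/5\}\le e^{-4j_*}+C\omega_v,\tag{5}$$
because $16<e^4$. Note also that $Ne^{-4j_*}\le C\ell$.

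*Step 3: summing over $v$.* Let $\zeta_v=1+\ln(\Delta\psi_v)\ge1$. Since $\ln(\psi_v/\psi_w)\ge1-\psi_w/\psi_v$,
$$[(\mathbf D+T\mathbf L)\boldsymbol\zeta]_v\ge[(\mathbf D+T\mathbf L)\boldsymbol\psi]_v/\psi_v=1/\psi_v.$$
Multiplying by $\mathbf G$ shows that $\sum_vG_{wv}/\psi_v\le1+\ln\Delta$ for every $w$.

Fix a class. Let $\mathbf u$ equal $\psi_v\omega_v$ on this class and zero elsewhere. Let $\mathbf z$ count the cut edges at each node of the class and be zero elsewhere. The vector $\mathbf u$ is the restriction to the class of $\mathbf G\mathbf 1_{\text{other class}}$, whose entries lie in $[0,1]$. Hence $(\mathbf D+T\mathbf L)\mathbf u\le T\mathbf z$, and so $\mathbf u\le T\mathbf G\mathbf z$. Dividing by $\psi_v$ and summing over both classes gives
$$\sum_v\omega_v\le2T\Phi(1+\ln\Delta).$$
By (5), the expected number of bad nodes is $O(T\Phi\log\Delta)$.

*Step 4: finite length.* The ratio $|\mathcal L_+|/|\mathcal L_-|$ lies in $[1/3,3]$ except with probability $4e^{-c\varepsilon N}$. The exception contributes $O(1/\varepsilon)$ expected mistakes. Otherwise, at a node that is not bad, the untruncated PPR score of the correct class wins by at least $(F-4F')/N\ge x_{j_*}/(5N)\ge N^{-7}$.

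These scores apply $(1-\alpha)/(1-\alpha x)$ to $\mathbf W\mathbf D^{-1}$, which is conjugate through $\mathbf D^{1/2}$ to a symmetric contraction. Any polynomial within $N^{-9}$ of this function on $[-1,1]$ therefore preserves the decisions at these nodes.

Truncation at the stated $K$ has error at most $N^{-10}$. For the signed version, use $x^k=\mathbb E\,\mathcal T_{|Z_k|}(x)$, where $\mathcal T_j$ are the Chebyshev polynomials and $Z_k$ is a sum of $k$ independent signs [16]. By Hoeffding's inequality, discarding degrees above $\sqrt{20K\ln N}$ adds error at most $2N^{-10}$. In both cases the constant term does not affect unlabeled nodes. The other coefficients have positive sum, and can be rescaled to sum to one. ∎

### B. Two estimates for walks in the fan

From now on, the walk runs on $\Gamma$ and is killed at the hinge. Hitting times are infinite if killing occurs first. Let $\tau$, $\tau_o$ and $\sigma_j$ be the hitting times of $\mathcal S$, of $o$, and of the level-$j$ junctions. Put $m=\lfloor\delta\lambda/4\rfloor$.

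We use the following standard facts [17].

- For a walk stopped on a set $Z$, the expected number of visits to $w$ from any start is at most $d_w\mathrm{Res}(w,Z)$, where $\mathrm{Res}$ is effective resistance. From $x$, it equals $d_w\mathrm{Res}(x,Z)\Pr_w\{\text{hit }x\text{ before }Z\}$.
- In a connected graph with $e$ edges, the mean hitting time between nodes at distance $l$ is at most $2el$.
- If a hitting time has mean at most $t$ from every start, its second moment is at most $2t^2$. It exceeds $j\lceil2t\rceil$ with probability at most $2^{-j}$.

From $o$, the walk enters the reservoir with probability $1/3$. Its depth then increases with probability $2/3$ per step, and the leaves have depth $O(\lambda)$. Consequently
$$\Pr\nolimits_o\{\tau\le\lambda^2\}\ge\tfrac17,\qquad\Pr\nolimits_x\{\tau\le k\}\ge\tfrac17\Pr\nolimits_x\{\tau_o\le k/2\}\quad(k\ge2\lambda^2).\tag{6}$$

**Lemma 1.** *Assume (3). Let $x$ be a junction of level $i\le J-2m$, and put $\pi_x(k)=\Pr_x\{\sigma_{i+2m}\le k,\ \sigma_{i+2m}<\tau\}$. Then*
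$$\pi_x(k)\le R^{-c}\,h_{i+2m}\Pr\nolimits_x\{\tau\le k\}\tag{7}$$
*for all $k\le\lambda^4t_{i+m}$. Under (4), this holds for all $k$.*

*Proof.* Each of $n_j,r_j,t_j$ grows by a factor of at least $2^{am}/2\ge R^c$ over $m$ levels. We may assume $k\ge r_{i+2m}\ge R^cr_i$, since otherwise $\pi_x(k)=0$.

*Case 1: $k\le\lambda^4t_{i+m}$.* Put $I_j=\min\{t_j/k,\ n_j+r_j^2/k\}$. The growth just noted and the bound on $k$ give
$$I_{i+2m}\ge R^c(1+I_i).\tag{8}$$
We will prove
$$\pi_x(k)\le2k\,e^{-cI_{i+2m}},\qquad\Pr\nolimits_x\{\tau_o\le k/2\}\ge e^{-C\lambda^4(1+I_i)}.\tag{9}$$
Since $k\le R^C$, relations (6), (8) and (9) imply (7).

For the first bound in (9), let $n,h,r,t$ be the parameters of level $i+2m$. The walk must cross a cable of that level without returning to the cable's start. The crossing begins at one of at most $k$ times. During it, the walk agrees with a walk on a two-sided infinite cable. Its steps along the path are independent signs. By Hoeffding's maximal inequality, a crossing within time $k$ has probability at most $e^{-(r-1)^2/(2k)}$.

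Next observe the walk whenever it reaches an anchor different from the last one visited. These moves form a simple random walk with i.i.d. durations $\xi$. The resistance from an anchor to its two neighboring anchors is $h/2$. Counting visits to its clique gives $\mathbb E\xi\ge\frac h2(h^2-h+2)\ge h^3/4$. From any start between those two anchors, the mean time to reach one of them is at most $8h^3$. The Paley–Zygmund inequality yields $\Pr\{\xi\ge h^3/8\}\ge c_0$ for an absolute $c_0>0$.

Let $s=\lceil\max\{n,16k/(c_0h^3)\}\rceil$. A crossing in at most $s$ moves has probability at most $e^{-(n-1)^2/(2s)}$. Completing $s$ moves within time $k$ has probability at most $e^{-c_0s/8}$, by the Chernoff bound. Since $n^2h^3=t$, the two probabilities sum to at most $2e^{-c\min\{n,t/k\}}$. Finally, $\max\{r^2/k,\min\{n,t/k\}\}\ge I_{i+2m}/2$. This proves the first bound.

For the second bound, divide the path from $x$ to $o$ into segments, with every junction an endpoint. Require the walk to cross each segment in turn without returning to that segment's start. For a segment of length $l$ starting at a node of degree $d$, this has probability $1/(dl)\ge R^{-2}$.

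Suppose the segment has $e$ edges, counting the cliques at its interior anchors. The conditioned crossing is distributed as the final excursion of a walk run on the segment alone from one end to the other. Its mean duration is therefore at most $2el$.

For an integer $Q\ge1$, cut each cable of level $j\le i$ on the path into at most $Q$ pieces of length at most $\lceil r_j/Q\rceil$. If $r_j\le Q$, the pieces are single edges. Refine the pieces in one of two ways.

1. Split each piece at its first and last anchor. There are at most $3Q$ segments per cable, each with $e\le h_jl$. The total mean duration is at most $C\lambda(r_i+t_i/Q)$. Take $Q=\lceil\lambda^2t_i/k\rceil$.
2. Split at every anchor. There are at most $Q+n_i$ segments per cable, each with $e=l$. The total mean duration is at most $C\lambda(r_i+r_i^2/Q)$. Take $Q=\lceil\lambda^2r_i^2/k\rceil$.

In both cases the mean is at most $k/4$, so the conditioned journey takes time at most $k/2$ with probability at least $1/2$. The better choice uses at most $C\lambda^3(1+I_i)$ segments. This proves the second bound.

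*Case 2: $k>\lambda^4t_{i+m}$, and (4) holds.* Merge nodes that are images of each other under the symmetries of the fan and of the reservoir. Level $j$ then has resistance $r_j2^{-j}$, and the resistance from $o$ to $\mathcal S$ is less than $2$. Put
$$\rho=\sum_{j\le i}r_j2^{-j},\qquad\rho'=\sum_{i<j\le i+m}r_j2^{-j}.$$
Excursions into the link either return to $o$ or kill the walk. The gambler's-ruin formula therefore gives
$$\pi_x(k)\le\Pr\nolimits_x\{\sigma_{i+m}<\tau\}\le\frac{\rho+2}{\rho+\rho'},\qquad\Pr\nolimits_x\{\tau_o<\sigma_{i+m}\}=\frac{\rho'}{\rho+\rho'}\ge R^{-C}.$$

Level $j\le i+m$ has total degree at most $C2^jh_jr_j$. Each of its merged nodes has resistance at most $C\lambda2^{-j}r_{i+m}$ to the level-$(i+m)$ junctions. So $\min\{\tau_o,\sigma_{i+m}\}$ has mean at most $C\lambda^2t_{i+m}$ from every start in these levels. It exceeds $k/2$ with probability at most $e^{-c\lambda^2}$, which is negligible against $R^{-C}$. By (6),
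$$\pi_x(k)\le14\,\frac{\rho+2}{\rho'}\Pr\nolimits_x\{\tau\le k\}.$$
Under (4), $2^{\delta j}\le h_jr_j2^{-j}\le8\cdot2^{\delta j}$. Hence $\rho+2\le C2^{\delta i}$ and $\rho'\ge2^{\delta(i+m)}/h_{i+m}$. The factor above is at most $C2^{-\delta m}h_{i+m}$, which gives (7). ∎

For the next lemma, let $g_k(z,w)=\Pr_z\{X_k=w\}/d_w$ for the *unkilled* walk on $\Gamma$ together with the hinge. This kernel dominates the killed one. Put $g^*(z,w)=\sup_kg_k(z,w)$.

**Lemma 2.** *Assume (3). If $z$ is a junction of level $j$, then the sum of $g^*(z,w)$ over all fan nodes $w$ of level at least $j+2$ is at most $C\lambda/h_j$.*

*Proof.* For simple random walk on a connected simple graph with $N_0\ge2$ nodes, [13, Prop. 1.5 and Rem. 1.6] states that $\sum_w\sup_k\Pr_z\{X_k=w\}\le4e\ln N_0$. Writing $g(w)=g^*(z,w)$, we obtain $\sum_wd_wg(w)\le C\lambda$.

Clique nodes of level at least $j$, anchors included, have degree at least $h_j/2$. The sum $U$ of $g$ over them is thus at most $C\lambda/h_j$.

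For $w\ne z$, the recursion for $g_k$ gives $d_wg(w)\le\sum_{v\sim w}g(v)$. So $g$ is convex along each stretch of path between consecutive anchors, and is bounded there by the sum of its two end values. Each anchor meets at most three stretches. Applying the same inequality at the anchors of level at least $j+1$, and summing over them, gives $\sum d_wg(w)\le7U$.

Since $h_{l+1}\le2h_l$, a stretch has at most $2d_w$ interior nodes, where $w$ is either of its ends. The interior nodes of stretches of level at least $j+2$ therefore contribute at most $42U$. ∎

### C. Proof of Proposition 1

*Step 1: reflection.* Sample each node of $\Gamma$ independently with probability $\varepsilon$. Let $\mathcal A$ be the sampled fan nodes and $\mathcal B$ the other sampled nodes. For the killed walk, define
$$q_k(v)=\sum_{w\in\mathcal B}\frac{\Pr_v\{X_k=w\}}{d_w}-\sum_{w\in\mathcal A}\frac{\Pr_v\{X_k=w\}}{d_w}.$$

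In the full instance, couple the walks from $u$ and $u'$ as mirror images until they meet at the hinge, and let them agree afterwards. By (1), $p_+^{(k)}(u')-p_+^{(k)}(u)$ has the sign of $q_k(u)$. Here $\mathcal A$ is read from the labeled nodes of $\Gamma$, and $\mathcal B$ from the mirror images of those of $\Gamma'$. The same holds for $p_-^{(k)}(u)-p_-^{(k)}(u')$ with the two copies exchanged. Also, $q_0(u)\ge0$ implies $u\notin\mathcal A$.

It thus suffices to show that, with probability at least $1-C/\lambda$, we have $q_k(u)\ge0$ for all $k$ in the required range.

*Step 2: the reservoir stays positive.* Let $k_1=\lceil\lambda^3E_Fr_J\rceil\ge t_0$. Let $Y_k$ be the walk's distance from $o$ when it is on the link, and zero elsewhere. Until killing, $Y_k^2-k$ is a supermartingale. A walk from $\mathcal S$ is therefore killed by time $k_1$ with probability at most $k_1/E_F^2\le2\lambda^32^{-J}=o(1)$.

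Let $\mu_j$ be the distribution at time $j$ of the killed walk from a uniform leaf. For $2j\le k_1+1$ and any leaf $w$, symmetry, reversibility and Cauchy–Schwarz give
$$\Pr\nolimits_w\{X_{2j}\in\mathcal S\}=S\sum_v\frac{\mu_j(v)^2}{d_v}\ge\frac{S(1-o(1))}{4S+4E_F}\ge\frac15.$$
For $j\ge1$, the same bound holds at time $2j-1$ from the parent of a leaf.

Except with probability $3e^{-c\varepsilon E_F}$, the set $\mathcal B$ contains at least $0.45\varepsilon S$ leaves and at least $0.45\varepsilon S$ parents of leaves, while $|\mathcal A|\le2\varepsilon E_F\le\varepsilon S/16$. On this event, reversibility gives
$$\frac1S\sum_{v\in\mathcal S}q_k(v)\ge0.09\,\varepsilon-\frac{\varepsilon}{16}\ge\frac{\varepsilon}{40}\qquad(k\le k_1).$$
For a walk started at $o$ or in the fan, $X_\tau$ is uniform on $\mathcal S$ given $\tau$. For such a start $v$ and $k\le k_1$, the strong Markov property yields
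$$q_k(v)\ge\frac{\varepsilon}{40}\Pr\nolimits_v\{\tau\le k\}-\sum_{w\in\mathcal A}\frac{\Pr_v\{X_k=w,\ \tau>k\}}{d_w}.\tag{10}$$

*Step 3: the labels in the fan are dominated.* Choose a chain of cables from $o$ to level $J$ that contains $u$. Call it, together with $o$, the *spine*. Denote its junctions by $x_0,\dots,x_J$.

Consider the spine and, for each $i$, the cables of level at most $i+2m+1$ below $x_i$. They have at most $C\lambda2^{2m}r_J\le C\lambda R^{1-\delta/2}$ nodes. With probability at least $1-C\lambda R^{-\delta/2}$, none of these nodes is in $\mathcal A$; assume this. Let $\mathcal A_i$ be the part of $\mathcal A$ in the branch that leaves the spine at $x_i$. The sets $\mathcal A_i$ partition $\mathcal A$, and every node of $\mathcal A_i$ has level at least $i+2m+2$.

For $i\le J-2m-2$, let $Z_i$ be the junctions of level $i+2m$ below $x_i$, and put
$$U_i=\frac1{|Z_i|}\sum_{z\in Z_i}\ \sum_{\substack{w\in\mathcal A\\ \text{level}(w)\ge i+2m+2}}g^*(z,w).$$
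By Lemma 2, the unconditional mean of $U_i$ is at most $C\varepsilon\lambda/h_{i+2m}$. Outside a further event of probability $C/\lambda$, we have $U_i\le\varepsilon\lambda^3/h_{i+2m}$ for all $i$.

A walk from $x_i$ to $\mathcal A_i$ must pass through $Z_i$. Given the time at which it first does so, and that it has avoided $\mathcal S$, its position is uniform on $Z_i$. Lemma 1 now gives, for $v=x_i$,
$$\sum_{w\in\mathcal A_i}\frac{\Pr_v\{X_k=w,\ \tau>k\}}{d_w}\le\varepsilon\lambda^3R^{-c}\Pr\nolimits_v\{\tau\le k\},\tag{11}$$
because the left side is at most $\pi_{x_i}(k)U_i$. This holds for $k\le t_0$, and for all $k$ under (4).

From any other spine node $v$, the walk must visit $x_i$ before reaching $\mathcal A_i$. Apply (11) at the first such visit, with the remaining time. The resulting right side involves the probability of visiting $x_i$ first and then $\mathcal S$ by time $k$, which is at most $\Pr_v\{\tau\le k\}$. So (11) holds on the whole spine.

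Summing over $i$ and using (10), we obtain
$$q_k(v)\ge\frac{\varepsilon}{80}\Pr\nolimits_v\{\tau\le k\}\ge0\qquad\text{for every spine node }v.\tag{12}$$
This holds for $k\le t_0$, which proves the first claim. Under (4), it holds for $k\le k_1$.

*Step 4: all later times.* Assume (4). By (6) and (12), $q_k(o)\ge0$ for $k\le k_1$, and $q_k(o)\ge\varepsilon/560$ for $\lambda^2\le k\le k_1$. On the reservoir and the link we have $q_0\ge0$. Stopping the walk at $o$ shows that $q_{k_1}\ge0$ there.

From any fan node $v$, the mean of $\tau_o$ is at most $C\lambda E_Fr_J$. Thus $\Pr_v\{\tau_o>k_1/2\}\le e^{-c\lambda^2}$. Since $q_0\ge-1$,
$$q_{k_1}(v)\ge\frac{\varepsilon}{560}\big(1-e^{-c\lambda^2}\big)-e^{-c\lambda^2}>0.$$
So $q_{k_1}\ge0$ on all of $\Gamma$. The killed transition matrix preserves nonnegativity, and hence $q_k\ge0$ for every $k\ge k_1$. Together with (12), this gives $q_k(u)\ge0$ for all $k$. ∎

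## References

[1] D. Berberidis, A. N. Nikolakopoulos, and G. B. Giannakis, "Adaptive diffusions for scalable learning over graphs," *IEEE Trans. Signal Process.*, 2019; arXiv:1804.02081.

[2] A. Blum and S. Chawla, "Learning from labeled and unlabeled data using graph mincuts," in *Proc. ICML*, 2001.

[3] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," in *Proc. ICML*, 2003.

[4] D. F. Gleich and M. W. Mahoney, "Using local spectral methods to robustify graph-based learning algorithms," in *Proc. KDD*, 2015.

[5] M. Herbster, G. Lever, and M. Pontil, "Online prediction on large diameter graphs," in *Proc. NIPS*, 2008.

[6] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella, "Random spanning trees and the prediction of weighted graphs," *J. Mach. Learn. Res.*, 2013; arXiv:1212.5637.

[7] R. Johnson and T. Zhang, "On the effectiveness of Laplacian normalization for graph semi-supervised learning," *J. Mach. Learn. Res.*, 2007.

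[8] B. Nadler, N. Srebro, and X. Zhou, "Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data," in *Proc. NIPS*, 2009.

[9] I. M. Kloumann, J. Ugander, and J. Kleinberg, "Block models and personalized PageRank," *Proc. Natl. Acad. Sci.*, 2017.

[10] P. Li, E. Chien, and O. Milenkovic, "Optimizing generalized PageRank methods for seed-expansion community detection," in *Proc. NeurIPS*, 2019; arXiv:1905.10881.

[11] S. Ghandali, "Slow beats fast at the Kesten-Stigum threshold: Minimax, Fisher-information and belief-propagation characterizations of the information-computation gap in sparse stochastic block models," arXiv:2610.08872, 2026.

[12] P. J. Bentdal, N. Blaser, and X.-C. Tai, "Propagate, then sharpen: Post-hoc refinement of frozen node classifiers," arXiv:2609.35080, 2026.

[13] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

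[14] G. Barnes and U. Feige, "Short random walks on graphs," *SIAM J. Discrete Math.*, 1996.

[15] R. Andersen, F. Chung, and K. Lang, "Local graph partitioning using PageRank vectors," in *Proc. FOCS*, 2006.

[16] T. K. Carne, "A transmutation formula for Markov chains," *Bull. Sci. Math.*, 1985.

[17] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., 2017.
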